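\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\one{\mathbf{1}}
\def\tO{\tilde O}

\begin{document}

\title{\bf The Intersection Problem Beyond Unimodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the common bases of two matroids of rank $r$, or the perfect matchings of a graph on $r$ vertices, have a fractional packing of value $n$. We find, in randomized polynomial time, $(1-\epsilon)n$ of them whose pairwise intersections have total size $O(rn^\epsilon)$, up to logarithmic factors. For matchings this is nearly best possible. The result extends to set systems whose optimal dual solutions lie in few subspaces of small dimension.
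\end{abstract}

\section{Introduction}

Let $S\subseteq\{0,1\}^d$ be the set of perfect matchings of a graph, or of common bases of two matroids, and let $P$ be its convex hull. We look for $n$ members of $S$ that intersect as little as possible. Their \emph{vulnerability vector} is $(f_1,\dots,f_n)$, where $f_k$ counts the elements used by at least $k$ of them. The lexicographic problem is to minimize $f_n$, then $f_{n-1}$, and so on.

Kaibel, Onn and Sarrabezolles \cite{KOS} solved this problem for totally unimodular systems, such as bipartite matchings. They optimize over $nP$ and then split the optimal point into $n$ members of $S$ by the decomposition theorem of \cite{BT}. The method was carried over to other systems with exact decompositions in \cite{LO,KS}. For general graphs and general pairs of matroids, exact decomposition fails and the problem is NP-hard \cite{Hol,BS}.

Here we show that an approximate decomposition theorem holds for both. Elements can be replaced by parallel copies, so it suffices to treat points $y\in nP$ with $y\le\one$. We call such a point a \emph{fractional packing of value $n$}. An exact decomposition would give $n$ disjoint members. We measure the error by the \emph{overlap}
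$$p(x^1,\dots,x^m):=\sum_{k<l}|x^k\wedge x^l|\ ,$$
where $\wedge$ is the entrywise minimum and $|x|$ is the sum of the entries of $x$. If members have $r$ elements, then $n$ independent samples with mean $y/n$ can have expected overlap of order $rn$. We remove almost all of the factor $n$.

Put $\rho(w):=\min\{wx:x\in S\}$ and assume $d\ge2$. Call $S$ \emph{$r$-narrow} if $|x|\le r$ for all $x\in S$, and there are at most $d^r$ linear subspaces of $\R^d$, each of dimension at most $r$, with the following property: for every $w\ge0$, one of them contains a vector $w'\le w$ with $\rho(w')=\rho(w)$. Common bases of two matroids of rank $r$ are $O(r)$-narrow, and so are perfect matchings on $r$ vertices. We assume that $S$ is given by $r$ and an oracle minimizing nonnegative linear functions. The subspaces are used only in the analysis.

\begin{theorem}\label{main}
For every $0<\epsilon\le\frac12$ there are a constant $C$ and a randomized algorithm with the following property. Given an $r$-narrow set $S\subseteq\{0,1\}^d$ with a fractional packing of integer value $n$, it finds in expected polynomial time at least $(1-\epsilon)n$ members of $S$, repetitions allowed, with overlap at most
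$$\Delta:=C\,r\,n^\epsilon\log^C d\ .$$
\end{theorem}

The theorem has the following two consequences. In the second, $n$ is given in unary and vulnerability vectors are padded with zeros.

\begin{corollary}\label{packing}
Under the same assumptions, one can find in expected polynomial time at least $\max\{(1-\epsilon)n-\Delta,\ n^2/(2n+8\Delta)\}$ pairwise disjoint members.
\end{corollary}

\begin{corollary}\label{lex}
For fixed $\epsilon$, any nonempty $r$-narrow $S$ and any $n$, one can find in expected polynomial time $(1-\epsilon)n-O(rn^\epsilon\log^C(nd))$ members whose vulnerability vector is lexicographically no larger than the optimal one for $n$ members.
\end{corollary}

For example, fix $\alpha>0$ and take two matroids of rank $r$ on one ground set, each of which can be partitioned into $n$ bases. If $n\ge r^{1+\alpha}$, they have $(1-o(1))n$ disjoint common bases. If $n\le r$, they have $\Omega(n^2/r^{1+\alpha})$. The same holds for perfect matchings, where we show that the threshold $r$, the bound $n^2/r$, and the factor $r$ in $\Delta$ cannot be improved.

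The closest earlier results concern colorings. Two matroids as above can be covered by $2n$ common independent sets \cite{AB}, and by $(1+\epsilon)n$ when $n$ is large compared with $\log d$ \cite{Arn}, but none of these sets need be a base. In the special case of Rota's basis conjecture, where $n=r$, there are $(1-o(1))n$ disjoint common bases \cite{MS}, which is more than our general bound gives there. For an $n$-regular multigraph on $r$ vertices with $\one\in nP$, the Goldberg--Seymour theorem \cite{CJZ} yields $n+1-r/2$ disjoint perfect matchings. This is sharper than Corollary \ref{packing} for large $n$, but gives nothing for $n<r/2$. In such graphs, $n$ perfect matchings can cover a $1-1/e$ fraction of the edges, see \cite{JS}. Theorem \ref{main} raises this to $1-2\epsilon$ once $n$ exceeds a suitable power of $\log r$.

Section 2 proves the theorem and its corollaries. Section 3 gives the lower bound for matchings, further narrow systems, and a question that remains open.

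\section{Proof}

Write $w(A):=\sum_{e\in A}w_e$ and $w^+:=\max\{w,0\}$. A set $A\subseteq\{1,\dots,d\}$ \emph{carries} a real number $k>0$ if some $z\in kP$ satisfies $z\le\one_A$. The \emph{load} of an element in a family is the number of members using it. The notation $\tO$ hides a factor $C\log^Cd$, where $C$ depends only on parameters declared fixed. We assume $0\notin S$, since otherwise all claims are trivial. Then no set carries more than $d$.

We first verify that our two examples are narrow, and that narrowness passes to faces.

\begin{lemma}\label{narrow}
Perfect matchings on $r$ vertices and common bases of two matroids of rank $r$ are $O(r)$-narrow. If $S$ is $r$-narrow and $v\ge0$, then $S_v:=\{x\in S:vx=\rho(v)\}$ is $(r+1)$-narrow.
\end{lemma}

\begin{proof}
By Edmonds' theorem and uncrossing \cite[Chapter 25]{Sch}, minimum weight perfect matching has an optimal dual solution $y$ supported on a laminar family of odd vertex sets. Let $w'$ be the combination of the indicators of their cuts with coefficients $y$. Dual feasibility gives $w'\le w$. The same $y$ is feasible for $w'$, so $\rho(w')=\rho(w)$. There are $r^{O(r)}\le d^{O(r)}$ laminar families, each with $O(r)$ sets.

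For two matroids, there is an optimal dual solution supported on the equation $|x|=r$ and on one chain of rank constraints in each matroid \cite[Chapter 41]{Sch}. Replacing the sets by their closures preserves feasibility and value. Each chain of flats extends to the $r+1$ closures of the initial segments of an ordered base, and there are at most $d^r$ ordered bases. Define $w'$ as before.

For the last claim, let $w\ge0$ and take $M$ so large that $w+Mv$ is minimized over $S$ within $S_v$. Then $(w+Mv)'-Mv\le w$ has the same minimum over $S_v$ as $w$. So it suffices to add $v$ to each subspace. Minimizing $w+Mv$ also provides an oracle for $S_v$.
\end{proof}

Let $\D$ consist of all sets $\{e:w_e>\tau\}$, with $w$ in one of the subspaces and $\tau\in\R$. Note that $\emptyset\in\D$. Each subspace contributes a family of VC-dimension at most $r+1$, hence at most $(d+1)^{r+1}$ sets by Sauer's lemma. Thus $R:=\ln|\D|=\tO(r)$.

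If $A$ carries $k$ and $c\ge0$, linear programming duality gives
\begin{equation}\label{dual}
\min\{cz:z\in kP,\ z\le\one_A\}\ =\ \max_{w\in\R^d}\ \big(k\rho(w)-(w-c)^+(A)\big)\ .
\end{equation}
Any optimal $z$ and $w$ satisfy $wz=k\rho(w)$ and, for $e\in A$,
\begin{equation}\label{slack}
w_e<c_e\ \Rightarrow\ z_e=0\ ,\qquad w_e>c_e\ \Rightarrow\ z_e=1\ .
\end{equation}
Replacing $w$ by $\max\{w,c\}$ does not decrease the dual objective. So the maximum can be restricted to $w\ge c$, and both programs can be solved in polynomial time with the oracle \cite{GLS}. Passing from such a $w$ to $w'$ shows that the maximum is also attained in one of the subspaces.

The next lemma says that a subset which is dense in every member of $\D$ needs few extra elements to carry its share of a packing.

\begin{lemma}\label{repair}
Let $A$ carry $n$, let $W\subseteq A$, $0<\theta\le1$ and $\gamma>0$, and suppose
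$$|W\cap D|\ \ge\ (\theta+\gamma)|A\cap D|-b\qquad\text{for all }D\in\D\ .$$
Then one can find in polynomial time, without knowing $b$, a set $B\subseteq A$ that carries $\theta n$ and satisfies $|B\setminus W|\le b/\gamma$.
\end{lemma}

\begin{proof}
Solve \eqref{dual} with $k:=\theta n$ and $c:=\one_{A\setminus W}$, and let $B$ be the support of an optimal $z$. Let $w$ be optimal and lie in one of the subspaces, and put $u:=\min\{w^+,1\}$. Since $A$ carries $n$, we have $n\rho(w)\le w^+(A)$. Also $(w-c)^+(A)=w^+(A)-u(A\setminus W)$. Hence
$$0\ \le\ cz\ \le\ (\theta-1)w^+(A)+u(A\setminus W)\ \le\ \theta u(A)-u(W)\ .$$
The vector $u$ is the average, over $0<\tau<1$, of the indicators of the sets $\{e:w_e>\tau\}\in\D$. So $u(W)\ge(\theta+\gamma)u(A)-b$, and therefore $u(A)\le b/\gamma$. By \eqref{slack}, every $e\in B\setminus W$ has $u_e=1$.
\end{proof}

We also need a way to make every member cheap.

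\begin{lemma}\label{cheap}
Let $A$ carry $k$, let $0<k'<k$, and let $c\ge0$. One can find in polynomial time $v\ge0$ such that $A$ carries $k'$ with respect to $S_v$, and $cx\le c(A)/(k-k')$ for all $x\in S_v$.
\end{lemma}

\begin{proof}
Take optimal solutions $z$ and $v\ge c$ of \eqref{dual} with $k'$ in place of $k$. Since $vz=k'\rho(v)$, the point $z/k'$ lies in the convex hull of $S_v$. The optimal value is nonnegative, so $v(A)\le c(A)+k'\rho(v)$. Since $A$ carries $k$, we have $k\rho(v)\le v(A)$. Thus $cx\le vx=\rho(v)\le c(A)/(k-k')$ for $x\in S_v$.
\end{proof}

The following lemma controls what remains after members are removed. The elements of one member may be strongly correlated, so a union bound over $\D$ is too weak. The lemma allows arbitrary correlations within each part of a random partition. Its proof uses the vector form \cite{Mau} of the Ledoux--Talagrand contraction argument.

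\begin{lemma}\label{sample}
Fix $0<\delta<1$. Let $h\ge2$ be an integer, $K:=\lceil6\delta^{-2}\ln d\rceil$ and $T:=hK$. Assign each element of $A$ independently and uniformly to one of the sets $W_1,\dots,W_T$. Given this partition, let $U_t\subseteq W_t$ be independent random sets, each containing any given element with probability at most $1/h$. Let $U$ be their union. Then
\begin{align}
\E\max_{D\in\D}\Big(\frac{1-\delta}{T}|A\cap D|-|W_t\cap D|\Big)&\le R/\delta\ ,\qquad t=1,\dots,T\ ,\label{parts}\\
\E\max_{D\in\D}\Big(|U\cap D|-\frac{1+4\delta}{h}|A\cap D|\Big)&=\tO(rh^3)\ .\label{rest}
\end{align}
\end{lemma}

\begin{proof}
Replace each $D\in\D$ by $D\cap A$. By Jensen's inequality, for $\lambda>0$ and any random variables $X_D$,
\begin{equation}\label{max}
\E\exp(\lambda X_D)\le1\ \text{ for all }D\in\D\quad\Longrightarrow\quad\E\max_DX_D\le R/\lambda\ .
\end{equation}
Since $\E\exp(-\delta|W_t\cap D|)\le\exp(-\delta(1-\delta)|D|/T)$, this proves \eqref{parts}.

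For \eqref{rest}, put $\kappa:=\lfloor(1+\delta)K\rfloor\le T$ and $\beta:=\delta/(hT)$. Let $\phi:\R^T\to\R$ be the sum of the $\kappa$ largest entries. Let $Q$ be the convex hull of the vectors $\one_D$, so that $0\in Q$. For $g=(g_1,\dots,g_T)\in Q^T$ write $g(e):=(g_1(e),\dots,g_T(e))$. With $\xi$ the indicator of $W_t$, define
$$Z_t:=\max_{g\in Q^T}\sum_{e\in A}\Big(\big(\xi_e-\tfrac1T\big)\phi(g(e))-\beta|g(e)|\Big)\ \ge\ 0\ .$$

First, we bound the left side of \eqref{rest} by $2+\sum_t\E Z_t$. Given the partition, generate each $U_t$ by drawing $T$ independent copies $U_{t,1},\dots,U_{t,T}$ and then choosing a uniform index $i_t$. By Chernoff's bound, a given element lies in more than $\kappa$ copies with probability at most $\exp(-\delta^2K/3)\le d^{-2}$. So the event that some element does so contributes at most $1$ to the expectation.

Fix the partition and the copies outside this event. Only the indices remain random. Let $D$ attain the maximum in \eqref{rest}, as a function of the indices, and put
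$$a:=\E|D|\ ,\qquad g^t_i(e):=\Pr(i_t=i,\ e\in D)\ .$$
Then $g^t\in Q^T$ and $\sum_e|g^t(e)|=a$. Therefore
\begin{align*}
\E|U\cap D|&=\sum_{t,i}g^t_i(U_{t,i})\ \le\ \sum_t\sum_{e\in W_t}\phi(g^t(e))\\
&\le\frac1T\sum_{e\in A}\sum_t\phi(g^t(e))+\frac{\delta a}{h}+\sum_tZ_t\ .
\end{align*}
For a fixed $e$, let $J_t$ index $\kappa$ largest entries of $g^t(e)$, and let $Y$ count the $t$ with $i_t\in J_t$. Then $Y$ is binomial with mean $\kappa\ge K$, so it exceeds $(1+\delta)\kappa$ with probability at most $d^{-2}$. Hence
$$\sum_t\phi(g^t(e))\ =\ \E(Y\one_{e\in D})\ \le\ (1+\delta)\kappa\Pr(e\in D)+Td^{-2}\ .$$
As $(1+\delta)\kappa/T\le(1+3\delta)/h$, we obtain $\E|U\cap D|\le(1+4\delta)a/h+1+\sum_tZ_t$. This gives the claimed bound.

Second, we bound $\E Z_t$. By Jensen's inequality, it does not decrease if we replace $1/T$ by an independent copy $\xi'_e$ of $\xi_e$. The difference $\xi_e-\xi'_e$ is distributed as $\chi_e\sigma_e$, where $\sigma_e$ is a uniform sign and $\chi_e\in\{0,1\}$ is independent of it with mean at most $2/T$.

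Let $\tau$ be uniform in $\{-1,1\}^T$. For all $q,q'\in\R^T$,
$$\phi(q)-\phi(q')\ \le\ \kappa\|q-q'\|_\infty\ \le\ \kappa\,\E|\tau(q-q')|\ .$$
So, for a uniform sign $\sigma$ and any continuous function $\Psi$ on $Q^T$,
\begin{align*}
\E_\sigma\max_g\big(\Psi(g)+\sigma\phi(g(e))\big)
&=\tfrac12\max_{g,g'}\big(\Psi(g)+\Psi(g')+\phi(g(e))-\phi(g'(e))\big)\\
&\le\tfrac12\E_\tau\max_{g,g'}\big(\Psi(g)+\Psi(g')+\kappa|\tau(g(e)-g'(e))|\big)\\
&=\E_\tau\max_g\big(\Psi(g)+\kappa\,\tau g(e)\big)\ .
\end{align*}
In the last step the absolute value is dropped, by the symmetry between $g$ and $g'$. Apply this in turn to each $e$ with $\chi_e=1$, conditioning on all other variables. The resulting objective is linear in $g$ and separates over $g_1,\dots,g_T$. Thus
$$\E Z_t\ \le\ T\,\E\max_{D\in\D}\sum_{e\in D}(\kappa\chi_e\sigma_e-\beta)\ .$$
With $\lambda:=\delta/(2h\kappa^2)$ we have $\E\exp(\lambda\kappa\chi_e\sigma_e)\le\exp(2\lambda^2\kappa^2/T)=\exp(\lambda\beta)$. By \eqref{max}, $\sum_t\E Z_t\le T^2R/\lambda=\tO(rh^3)$.
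\end{proof}

We come to the main lemma. As in R\"odl's nibble \cite{Rod}, members are chosen in small batches. In each round we solve the problem recursively in every part of a random partition and keep about a $1/h$ fraction of each solution. This divides the overlap within each part by about $h^2$. There are only $\tO(h^2)$ parts over all rounds, so each level of the recursion loses only logarithmic factors.

\begin{lemma}\label{core}
Fix an integer $j\ge0$ and $0<\epsilon\le\frac12$. Let $S$ be $r$-narrow, let $h\ge44/\epsilon$ and $1\le n\le h^j$ be integers, and let $A$ carry $n$. In expected time polynomial in $d$ and $h$, one can find at least $(1-\epsilon)n$ members supported in $A$ with overlap $\tO(rh^7)$.
\end{lemma}

\begin{proof}
Put $\delta:=\epsilon/11$ and take $K,T$ from Lemma \ref{sample}. If $n<hT/\delta^2$, take $n$ copies of one member supported in $A$. Their overlap is at most $rn^2=\tO(rh^4)$. This covers $j=0$, and we continue by induction on $j$, assuming $n\ge hT/\delta^2$.

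Start with $A_0:=A$ and $n_0:=n$. Round $i$ begins with a set $A_i$ carrying $n_i$, and is performed as long as $n_i\ge\delta n$. It has three steps.

\medskip\noindent\emph{Splitting.}
Partition $A_i$ at random into $W_1,\dots,W_T$. Apply Lemma \ref{repair} to each $W_t$, with $\theta:=(1-2\delta)/T$ and $\gamma:=\delta/T$. We obtain sets $B_t\subseteq A_i$ carrying $k:=(1-2\delta)n_i/T$. By \eqref{parts},
\begin{equation}\label{extra}
\E|B_t\setminus W_t|\ \le\ TR/\delta^2\ =\ \tO(rh)\ .
\end{equation}

\medskip\noindent\emph{Choosing.}
Put $k':=\lfloor\delta k\rfloor$, $m':=\lceil k'/2\rceil$ and $m:=\lfloor(1-2\delta)k/h\rfloor$. Since $n_i\ge hT/\delta$ and $h\ge4/\delta$, we have
$$1\le k'\le h^{j-1}\ ,\qquad m/m'\le4/(\delta h)\le1\ .$$
Fix $t$. For any $c\ge0$, apply Lemma \ref{cheap} to $B_t$. Then apply the induction hypothesis, with accuracy $\frac12$, to the $(r+1)$-narrow set $S_v$. This gives $m'$ members supported in $B_t$, with overlap $\tO(rh^7)$ and total cost at most $\mu\,c(B_t)$, where $\mu:=m'/((1-\delta)k)$.

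We use this procedure in the multiplicative weights method \cite{PST}, which states the following. If for each $c\ge0$ one can produce a load vector in $[0,m']^{B_t}$ of cost at most $\mu\,c(B_t)$, then $O((m'/\mu)\delta^{-2}\log d)$ calls produce vectors whose average is at most $(1+\delta)\mu$ in every entry. Note that $(1+\delta)\mu\le m'/((1-2\delta)k)$.

Pick one of the resulting families uniformly, and let $X_t$ consist of $m$ of its members, chosen uniformly without replacement. Do this independently for all $t$, and add the families $X_t$ to the output. Given the partition, every element has expected load at most $1/h$ in $X_t$, and
\begin{equation}\label{inner}
\E\,p(X_t)\ \le\ (m/m')^2\,\tO(rh^7)\ =\ \tO(rh^5)\ .
\end{equation}

\medskip\noindent\emph{Updating.}
Let $U_t$ be the set of elements of $W_t$ used by $X_t$, and let $U$ be the union of the $U_t$. Apply Lemma \ref{repair} to $A_i\setminus U$, with $\theta:=1-(1+5\delta)/h$ and $\gamma:=\delta/h$. We obtain $A_{i+1}\subseteq A_i$ carrying $n_{i+1}:=\theta n_i$. By \eqref{rest},
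\begin{equation}\label{reuse}
\E|A_{i+1}\cap U|\ =\ \tO(rh^4)\ .
\end{equation}

\medskip
There are $O(h)$ rounds. The number of members output in round $i$ is
$$Tm\ \ge\ (1-2\delta)^2\frac{n_i}{h}-T\ \ge\ (1-5\delta)\frac{n_i}{h}\ \ge\ (1-10\delta)(n_i-n_{i+1})\ .$$
So the total is at least $(1-10\delta)(1-\delta)n\ge(1-\epsilon)n$.

Let $p_i$ be the overlap of the members output in round $i$. Given the partition, two different families $X_t,X_{t'}$ contribute at most $|B_t\cap B_{t'}|/h^2$ to it in expectation. Moreover, $B_t\cap B_{t'}\subseteq(B_t\setminus W_t)\cup(B_{t'}\setminus W_{t'})$. By \eqref{extra} and \eqref{inner},
$$\E p_i\ \le\ T\,\tO(rh^5)+T^2h^{-2}\,\tO(rh)\ =\ \tO(rh^6)\ .$$

It remains to count intersections between round $i$ and later rounds. They lie in the set $F_i$ of elements of $A_{i+1}$ used in round $i$. Each such element belongs to $U$ or to some $B_t\setminus W_t$. So $\E|F_i|=\tO(rh^4)$ by \eqref{extra} and \eqref{reuse}.

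Condition on everything up to the end of round $i$. Each later round puts expected load at most $T/h=K$ on each element. So the expected total later load is at most a positive integer $L=\tO(h)$. If $a_e$ is the load of $e$ in round $i$, the expected contribution is therefore at most
$$\sum_{e\in F_i}La_e\ \le\ \sum_{e\in F_i}\left(\binom{a_e}{2}+\binom{L+1}{2}\right)\ \le\ p_i+L^2|F_i|\ .$$
The first inequality holds because $(a_e-L)(a_e-L-1)\ge0$. Altogether, the expected overlap is at most $\sum_i\E(2p_i+L^2|F_i|)=\tO(rh^7)$.

Repeat the construction until the overlap is at most twice this bound. By Markov's inequality, this takes at most two attempts on average. Each attempt makes polynomially many recursive calls, with data of polynomial size, and the depth $j$ is fixed. So the expected running time is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{core} with $A:=\{1,\dots,d\}$, $j:=\lceil7/\epsilon\rceil$ and $h:=\lceil\max\{n^{1/j},44/\epsilon\}\rceil$. Then $h^7=O(n^\epsilon)$.
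\end{proof}

\begin{proof}[Proof of Corollary \ref{packing}]
The intersection graph of the members found has $m\ge(1-\epsilon)n\ge n/2$ vertices and at most $\Delta$ edges. Deleting one end of each edge leaves at least $m-\Delta$ disjoint members. The greedy proof of Tur\'an's theorem finds at least $m^2/(m+2\Delta)\ge n^2/(2n+8\Delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lex}]
Replace each element by $n$ copies, and let a member use any one copy of each of its elements. The new system is $r$-narrow: given $w$, first lower all copies of each element to their smallest weight. Following \cite{KOS}, give the $k$th copy cost $(d+1)^{k-1}$, and call this cost vector $c$. The cheapest way to lift at most $n$ members to disjoint members of the new system costs $\sum_k(d+1)^{k-1}f_k$. As $0\le f_k\le d$, this number orders vulnerability vectors lexicographically.

Let $z$ be the lexicographically smallest among the fractional packings of value $n$ and minimum cost in the new system. Then $cz$ is at most the optimal cost for $n$ members. The point $z$ is the unique optimum for $c+(\eta,\eta^2,\dots)$ with $\eta>0$ small, so it is optimal for a nonempty open set of positive cost vectors. By \eqref{slack}, each of these agrees, on the fractional coordinates of $z$, with a vector in one of finitely many subspaces of dimension at most $r$. Hence $z$ has at most $r$ fractional coordinates.

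Apply Lemma \ref{core} to the support of $z$, with $j$ and $h$ as above. Delete one member from each intersecting pair, and then the at most $r$ members that use a fractional coordinate. The remaining members sum to at most $z$, so their total cost is at most $cz$.
\end{proof}

\section{Remarks}

We first show that the bounds are nearly tight for perfect matchings. Rizzi \cite{Riz} showed that a large fractional packing need not give two disjoint perfect matchings. To control the number of vertices, we combine a standard grid example for odd paths, akin to the Escher walls of \cite{Ree}, with Edmonds' reduction of odd paths to perfect matchings.

\begin{proposition}\label{lower}
For all integers $g\ge1$ and even $q\ge8$, there is a multigraph on $r=\Theta(gq^2)$ vertices whose perfect matchings have a fractional packing of value $n=gq/2$, such that at most $g=\Theta(n^2/r)$ of them are pairwise disjoint, and any $\lceil n/2\rceil$ of them have overlap $\Omega(r)$.
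\end{proposition}

\begin{proof}
Take the grid with rows $0,\dots,2q$ and columns $1,\dots,2q+1$, and two more vertices $s,t$. For $i=1,\dots,q$, join $s$ to $(2i,1)$, join $t$ to $(2i,2q+1)$, and add a vertex $u_i$ adjacent to $(0,2i-1)$ and $(0,2i)$. Without the $u_i$, the graph is bipartite with $s$ and $t$ on the same side. So every odd $s$-$t$ path contains some $u_i$.

The graph stays planar if we add a vertex $u$ adjacent to all $u_i$ and a vertex $u'$ adjacent to $s,t,u$. Two internally disjoint odd $s$-$t$ paths, through $u_i$ and $u_l$, would give a subdivided $K_{3,3}$ with sides $\{s,t,u\}$ and $\{u_i,u_l,u'\}$. So any two odd $s$-$t$ paths share an inner vertex.

On the other hand, for each $i$ there is an odd path that follows row $2i$ to column $2i-1$, goes up to $u_i$, comes down column $2i$, and continues along row $2i$. Each inner vertex lies on at most two of these $q$ paths.

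Let $H$ consist of $g$ copies of this graph, without $u$ and $u'$, glued at $s$ and $t$. Form $G$ from $H$ and a disjoint copy $H'$ of $H-\{s,t\}$ by joining each $v\ne s,t$ to its copy with a path of three edges. Call its middle edge $e_v$. Replace every edge other than the $e_v$ by $n$ parallel edges.

A perfect matching of $G$ contains $e_v$ exactly when $v$ is matched within $H$ and its copy is matched within $H'$. Following its edges from $s$, alternately in $H$ and $H'$, therefore traces an odd $s$-$t$ path, and the matching contains $e_v$ for each inner vertex $v$. Conversely, each odd $s$-$t$ path gives a perfect matching that contains $e_v$ for its inner vertices only.

Give weight $\frac12$ to the matchings of the $gq$ paths above, spread evenly over parallel edges. This is a fractional packing of value $n$. Any two perfect matchings whose paths lie in the same copy intersect. So at most $g$ are pairwise disjoint. By convexity, $\lceil n/2\rceil$ of them have overlap at least $\frac g2\cdot\frac q4(\frac q4-1)=\Omega(r)$.
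\end{proof}

Corollary \ref{packing} approximates the maximum number of disjoint members within a factor $O(\min\{n,1+\Delta/n\})=\tO(r^{1/2+\epsilon})$, where $n$ is the integer part of the fractional optimum. The case $g=1$ of Proposition \ref{lower} shows that, relative to this relaxation, the exponent $\frac12$ is best possible.

\medskip
Next, consider the minimal dijoins of a weakly connected digraph, or the minimal $T$-joins of a connected graph, on $r$ vertices. These are forests. By the theorems of Lucchesi--Younger and Edmonds--Johnson, their minimum weight is certified by a fractional packing of a cross-free family of $O(r)$ cuts \cite[Chapters 29 and 55]{Sch}. So both systems are $O(r)$-narrow, as in Lemma \ref{narrow}, and all our results apply to them.

\medskip
Finally, the lower bound concerns matchings only. We do not know whether an error of order $r$ is needed for two matroids. In particular, we leave open whether some constant fractional packing value, independent of the rank, forces two disjoint common bases.

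\begin{thebibliography}{99}

\bibitem{AB} R. Aharoni, E. Berger. The intersection of a matroid and a simplicial complex. Trans. Amer. Math. Soc. 358 (2006).

\bibitem{Arn} S. Arndt, B. Moseley, K. Pruhs, C. Swamy, M. Zlatin. Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture. Preprint.

\bibitem{BT} S. Baum, L. E. Trotter, Jr. Integer rounding and polyhedral decomposition for totally unimodular systems. Lecture Notes in Econom. and Math. Systems 157 (1978).

\bibitem{BS} K. B\'erczi, T. Schwarcz. Complexity of packing common bases in matroids. Math. Program. 188 (2021).

\bibitem{CJZ} G. Chen, G. Jing, W. Zang. Proof of the Goldberg--Seymour conjecture on edge-colorings of multigraphs. arXiv:1901.10316.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer (1988).

\bibitem{Hol} I. Holyer. The NP-completeness of edge-coloring. SIAM J. Comput. 10 (1981).

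\bibitem{JS} L. Jin, E. Steffen. Unions of 1-factors in $r$-graphs and overfull graphs. J. Comb. 11 (2020).

\bibitem{KOS} V. Kaibel, S. Onn, P. Sarrabezolles. The unimodular intersection problem. arXiv:1502.04301.

\bibitem{KS} P. Kleer, G. Sch\"afer. Computation and efficiency of potential function minimizers of combinatorial congestion games. Math. Program. 190 (2021).

\bibitem{LO} A. Levin, S. Onn. Shifted matroid optimization. arXiv:1507.00447.

\bibitem{Mau} A. Maurer. A vector-contraction inequality for Rademacher complexities. Algorithmic Learning Theory (2016).

\bibitem{MS} R. Montgomery, L. Sauermann. Asymptotically-tight packing and covering with transversal bases in Rota's basis conjecture. Preprint (2025).

\bibitem{PST} S. Plotkin, D. Shmoys, \'E. Tardos. Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. 20 (1995).

\bibitem{Ree} B. Reed. Mangoes and blueberries. Combinatorica 19 (1999).

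\bibitem{Riz} R. Rizzi. Indecomposable $r$-graphs and some other counterexamples. J. Graph Theory 32 (1999).

\bibitem{Rod} V. R\"odl. On a packing and covering problem. European J. Combin. 6 (1985).

\bibitem{Sch} A. Schrijver. Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003).

\end{thebibliography}

\end{document}
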